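# Sharp Comparison of Dynamic and Static Optimized Certainty Equivalents via Extremal Timing of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning (RL) applies the optimized certainty equivalent (OCE) either statically, once to the return, or dynamically, at every step. The static value is a function of the return distribution. The dynamic value also depends on when uncertainty is resolved, and we determine by how much. For every smooth risk-averse utility with monotone absolute risk aversion and every finitely supported return distribution, we find the exact range of the dynamic value over all finite MDPs and all horizons. Each endpoint is computed in one pass over the atoms. In one extremal model good news arrives in a single jump, and in the other bad news does. The direction in which risk aversion varies decides which is worse. For the mean–variance OCE with parameter $c$ and nonnegative rewards, we prove that the dynamic and static values satisfy
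$$\frac1{4c}\log(1+4cJ_S)\le J_D\le 4J_S$$
at every horizon, and that every pair strictly inside this region occurs. This gives the exact worst-case cost of optimizing one formulation while being evaluated by the other.

## 1 Introduction

The OCE of Ben-Tal and Teboulle (2007) contains entropic risk, mean–variance and conditional value-at-risk (CVaR) as special cases. It enters RL in two ways. Dynamic-OCE RL nests the risk measure inside the Bellman equation (Xu et al., 2023). Static-OCE RL applies it to the total reward (K. Wang et al., 2024).

Wang et al. (2026) study both formulations offline and relate them in two places. Their Appendix A.3 argues informally that the dynamic mean–variance objective can be too aggressive or too conservative relative to the static one. Their lower-bound proof identifies the two values on a chain with absorbing states. Neither passage measures how far apart the values can be, which leads to the following question:

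> *Given only the distribution of a policy's return, which values can its dynamic OCE take?*

There are three difficulties. First, the optimization ranges over all ways of revealing the return, with no bound on the number of steps. Second, the value process is not a martingale, and its starting point is the unknown. Third, every step contains its own maximization over a budget, so a condition on rare jumps does not automatically control a general transition.

**Our Contributions.**

- We determine the range exactly for smooth utilities with monotone absolute risk aversion (Theorem 3). For a return with $n$ atoms, chains with $n+1$ states approach each endpoint at rate $O(1/H)$.
- We show that neither formulation is always the more conservative, for any finite, strictly risk-averse, non-entropic utility (Proposition 4).
- For mean–variance, we determine the joint range of the two values (Theorem 5) and derive sharp guarantees for transferring policies between the formulations (Corollary 6).

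### 1.1 Related Works

Learning guarantees for dynamic OCE appear in Xu et al. (2023) and Mortensen and Talebi (2026), for static OCE in K. Wang et al. (2024), and for both in Wang et al. (2026). Our proofs do not use these results.

Static and nested risk measures have been compared before. Kupper and Schachermayer (2009) show that they always agree essentially only for the entropic family. Lacker (2018) relates one-sided inequalities between them to chain-rule inequalities for divergences. Xin and Shapiro (2012) bound nested coherent measures by static ones, and Iancu et al. (2015) characterize the best multiplicative factors for coherent measures on a fixed scenario tree. Our risk measures are not coherent, and our bounds are optimal for each return distribution over all trees. Preferences over the timing of information go back to Kreps and Porteus (1978); see also Dillenberger (2010) and Sarver (2018). We know of no earlier determination of the range for a non-entropic smooth utility.

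The closest work in method is Hobson and Klimmek (2012). They bound variance-swap prices over martingales with a given terminal law, and their extremal models come from the Skorokhod embedding of Perkins (1986). The shape of our extremal chains, a monotone drift ended by at most one jump, is taken from those models. Our dual argument follows the Bellman-function method of Burkholder (1984). The new steps are the construction of the embedding and its dual for a nonlinear recursion, and the proof that monotone risk aversion in the sense of Pratt (1964) makes them optimal.

## 2 Problem Setup

### 2.1 Optimized Certainty Equivalent

**Definition 1.** A *utility* is a closed, concave, nondecreasing function $u:\mathbb R\to[-\infty,\infty)$ with $u(0)=0$ and $u(t)\le t$. For bounded $X$,
$$\mathrm{OCE}(X)=\sup_{b\in\mathbb R}\{b+\mathbb E\,u(X-b)\}.\tag{1}$$

The OCE is monotone, fixes constants, and commutes with adding a constant. The map $b\mapsto b+u(x-b)$ is nondecreasing for $b\le x$ and nonincreasing for $b\ge x$. Hence the supremum is attained in the convex hull of the support of $X$.

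**Assumption 2.** Returns lie in $[0,D]$. On $[-D,D]$, the utility is continuously differentiable and satisfies $u(t)\le t-\lambda t^2$ for some $\lambda>0$. On that interval $u'$ is either log-concave, in which case we set $\kappa=+1$, or log-convex, in which case we set $\kappa=-1$.

The last condition says that the absolute risk aversion $A=-(\log u')'$ is nondecreasing ($\kappa=+1$) or nonincreasing ($\kappa=-1$). Given this, the condition involving $\lambda$ fails only if $A$ vanishes on one side of zero, and then the OCE is the mean.

The assumption covers the hyperbolic absolute risk aversion family
$$u'(t)=(1+\eta\gamma t)_+^{-1/\eta},\qquad \gamma>0,\quad \eta\gamma D<1.$$
This family contains mean–variance ($\eta=-1$), entropic risk ($\eta\to0$), and the logarithmic and power utilities ($\eta>0$). The assumption does not cover CVaR, whose utility has a kink.

### 2.2 Dynamic and Static Values

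Consider a finite episodic MDP with horizon $H$, a fixed initial state, and deterministic rewards in $[0,1]$. Policies are deterministic and may depend on the history. Both objectives have optimal policies in this class.

Let $R=\sum_h r_h$ be the return, and let $\mathcal F_h$ be the history up to the state at step $h$. Define
$$Y_{H+1}=R,\qquad Y_h=\mathrm{OCE}(Y_{h+1}\mid\mathcal F_h).\tag{2}$$
The static and dynamic values are
$$J_S(\pi)=\mathrm{OCE}(R),\qquad J_D(\pi)=Y_1 .$$
Subtracting the rewards already collected turns (2) into the usual recursion $V_h=r_h+\mathrm{OCE}(V_{h+1})$. We write $J_S^*$ and $J_D^*$ for the optimal values, and $\mathrm{SubOpt}_S$ and $\mathrm{SubOpt}_D$ for the gaps to them.

## 3 The Range of the Dynamic OCE

**Algorithm.** Mixing a sure outcome $x$, with small probability $\theta$, into a position worth $v$ changes its value by about $\theta u(x-v)$. Algorithm 1 uses this operation to build a chain backwards in time. It keeps a pool of mass $m$ and value $v$, which starts at one extreme atom. Mass is poured in from the opposite extreme. Whenever $v$ reaches an atom, that atom joins the pool without changing $v$.

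> **Algorithm 1: Outside-In Merging**
>
> 1. **Input:** a sign $\sigma\in\{+1,-1\}$ and a law $\nu=\sum_{l=1}^n p_l\delta_{x_l}$ with all $p_l>0$, labelled so that $\sigma x_1<\dots<\sigma x_n$.
> 2. **Initialize:** $v=x_1$, $m=p_1$, $i=2$, $j=n$, and $q_l=p_l$ for $l\ge2$.
> 3. **While** $i\le j$:
>    - Run $\dot v=u(x_j-v)$, $\ \dot m=m$, $\ \dot q_j=-m$ until $v=x_i$ or $q_j=0$.
>    - If $v=x_i$, set $m\leftarrow m+q_i$ and $i\leftarrow i+1$. Otherwise set $j\leftarrow j-1$.
> 4. **Return:** $G_\sigma(\nu)=v$.

There are $n-1$ iterations, each solving a scalar separable differential equation. Read forwards in time, $\sigma=+1$ describes a *good-news chain*. Its value declines slowly until it stops at an atom or makes one upward jump. The sign $\sigma=-1$ gives the mirror-image *bad-news chain*. Both settle the central outcomes first and the extreme outcomes last.

**Theoretical Result.** These two chains are extremal among all MDPs.

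**Theorem 3.** *Let Assumption 2 hold, and let $\nu$ be a law on $n$ points of $[0,D]$.*

1. *In every finite MDP, of any horizon, every policy with return law $\nu$ satisfies*
$$G_{\kappa}(\nu)\le J_D(\pi)\le G_{-\kappa}(\nu).$$
2. *For each $\sigma$ and all large $H$, there is an MDP with $n+1$ states, one action, horizon $H$ and return law exactly $\nu$, for which $|J_D-G_\sigma(\nu)|\le C/H$. Here $C$ depends only on $u,\nu,D$.*
3. *Every number strictly between the two endpoints is the dynamic value of some MDP with return law $\nu$.*

Thus increasing risk aversion makes sudden good news the worst timing and sudden bad news the best. Decreasing risk aversion reverses the order. The entropic utility satisfies the assumption with both signs, so its interval is a point. The static value always lies in the interval, since it corresponds to revealing the return in one step.

For mean–variance with $c=1/2$, defined in Section 4, the theorem gives:

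| Return | Static value | Closure of the set of dynamic values |
|---|---|---|
| $0$ or $1$, equally likely | $3/8$ | $[1/3,\ 2/5]$ |
| $0$ with probability $0.01$, otherwise $100$ | $49.5$ | $[\log 10,\ 66]$ |

The chains in part 2 have one waiting state, absorbing states and delayed rewards, as the hard instances of Wang et al. (2026) do. On such chains the two formulations agree when absorption occurs at one fixed step. The table shows how much they can differ when the absorption time is random.

Deviations in both directions also occur without Assumption 2.

**Proposition 4.** *Let $u$ be a finite utility with $u(t)<t$ for all $t\neq0$. Unless $u(t)=(1-e^{-\gamma t})/\gamma$ for some $\gamma>0$, there is a one-action MDP with $J_D>J_S$ and another with $J_D<J_S$.*

## 4 Sharp Comparison for Mean–Variance

Let $u(t)=t-ct^2$ for $t\le 1/(2c)$, and $u(t)=1/(4c)$ otherwise. This is the mean–variance utility used by Wang et al. (2026). Its OCE is the monotone mean–variance functional of Maccheroni et al. (2009), which equals $\mathbb EX-c\operatorname{Var}X$ whenever $X-\mathbb EX\le1/(2c)$. Assumption 2 holds with $\kappa=+1$ for every $D$. Put
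$$\psi(x)=\frac1{4c}\log(1+4cx).$$

**Theorem 5.** *For every finite MDP and every policy,*
$$\psi(J_S)\le J_D\le4J_S.\tag{3}$$
*Every pair $(x,y)$ with $x>0$ and $\psi(x)<y<4x$ equals $(J_S,J_D)$ for some one-action MDP.*

*If returns lie in $[0,D]$, then also*
$$J_D^2\le DJ_S,\qquad\text{and hence}\qquad J_D-J_S\le D/4.\tag{4}$$
*When $cD\ge2$, the supremum of $J_D-J_S$ over such MDPs is at least $D/4-1/(4c)$.*

The two directions are very different. Nesting can raise a value by at most a factor of four, but it can reduce a value to the order of its logarithm. The same holds for the effect on decisions.

**Corollary 6.** *Every policy $\pi$ satisfies*
$$J_S(\pi)\ge\tfrac14\big[\psi(J_S^*)-\mathrm{SubOpt}_D(\pi)\big],\qquad 
J_D(\pi)\ge\psi(J_D^*/4)-\mathrm{SubOpt}_S(\pi).$$
*Both bounds are sharp for exactly optimal policies. For each $x>0$, there is a sequence of two-action MDPs in which $J_S^*\to x$ and the dynamic-optimal policy has static value tending to $\psi(x)/4$. There is another in which $J_D^*\to x$ and the static-optimal policy has dynamic value tending to $\psi(x/4)$.*

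The corollary applies to the output of any offline or online learner for either formulation. Its sharpness shows that the loss from choosing the other formulation persists with unlimited data.

## 5 Theoretical Analysis

This section outlines the arguments. Complete proofs are in the appendix.

**Proof Sketch of Theorem 3.** We construct a function $F$ such that $F(Y_h)$ is a supermartingale for every recursion (2), or a submartingale for every such recursion. Along the path of Algorithm 1, $F$ solves a differential equation determined by the current jump target. Globally, it is an envelope of shifted and rescaled copies of $u$. Monotone risk aversion identifies which copy touches the envelope at each point, and it lets us compare that copy with the OCE. The quantity $mF(v)$ equals the integral of $F$ over the pool throughout the algorithm, so the resulting bound is exactly $G_\sigma(\nu)$. Discretizing the algorithm gives the matching chains.

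**Proof Sketch of Theorem 5.** For a constant jump target, $F$ is explicit. It is a fractional linear function when the target is zero and an exponential when the target is far above. In each case a copy of $u$ continues it beyond the drift interval. Comparing $F$ pointwise with a shift of $u$ gives (3) and (4). Two-point laws give sharpness.

## 6 Conclusion

Under monotone absolute risk aversion, the return distribution confines the dynamic OCE to an explicit interval, and no smaller closed interval is valid. For mean–variance this gives sharp comparisons of both values and optimal policies, independent of the horizon. We have not determined the exact range at a fixed horizon, or for utilities whose risk aversion is not monotone.

## Appendix A. Proofs for Section 3

### A.1 Lemmas for Theorem 3

Under Assumption 2 we have $u'(0)=1$, so $u(t)$ has the sign of $t$. For $0<|t|\le D$, put
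$$\bar A(t)=\frac{1-u'(t)}{u(t)}\ge0.$$
Part (b) of the next lemma is a form of Pratt's comparison of risk aversion.

**Lemma 7.** *(a) The function $\kappa\bar A$ is nondecreasing on $[-D,D]\setminus\{0\}$.*

*(b) If $\kappa(t-s)\ge0$ and $s,t,s+x,t+x\in[-D,D]$, then*
$$u'(s)\,[u(t+x)-u(t)]\le u'(t)\,[u(s+x)-u(s)].$$

*Proof.* (a) Where $u'>0$, we have $\bar A(t)=\int_0^tAu'\big/\int_0^tu'$. This is a weighted average of the monotone function $A$ between $0$ and $t$, so it is monotone in the same direction. The set where $u'=0$ is empty or a terminal interval. On that interval $\bar A$ is constant, and $\bar A$ is continuous at its left endpoint.

(b) Log-concavity for $\kappa=+1$, or log-convexity for $\kappa=-1$, gives $u'(s)u'(t+r)\le u'(t)u'(s+r)$ when $r\ge0$. It gives the reverse inequality when $r\le0$. Integrate from $r=0$ to $r=x$. ∎

**Definition 8 (Certificate).** Fix a sign $\sigma$ and a compact interval $\mathcal X\subseteq[0,D]$. Let $v_0$ be its left endpoint if $\sigma=+1$ and its right endpoint otherwise. Take $v_*\in\mathcal X$, and let $I$ be the closed interval between $v_0$ and $v_*$. Let $T:I\to\mathcal X$ be a nonincreasing step function with $\sigma(T-v_*)>0$. Define $f$ on $I$ by
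$$f(v_*)=0,\qquad f'(w)=\exp\Big(-\int_{v_*}^w\bar A(T(t)-t)\,dt\Big).$$
For $w\in I$ and $z\in\mathcal X$, put
$$\ell_w(z)=f(w)+f'(w)u(z-w),\qquad
F(z)=\begin{cases}\min_{w\in I}\ell_w(z),&\sigma=\kappa,\\ \max_{w\in I}\ell_w(z),&\sigma=-\kappa.\end{cases}$$

The function $f$ is increasing and concave, and $\ell_{v_*}(z)=u(z-v_*)$.

**Lemma 9.** *For every $w\in I$,*
$$F(w)=f(w),\qquad F(T(w))=\ell_w(T(w)).$$
*For $z$ between $v_*$ and $T(v_*)$, we have $F(z)=u(z-v_*)$.*

*Proof.* The map $w\mapsto\ell_w(z)$ is continuous and piecewise $C^1$. Outside finitely many $w$,
$$\partial_w\ell_w(z)=f'(w)\,u(z-w)\,\big[\bar A(z-w)-\bar A(T(w)-w)\big].$$
Let $\mathcal X_w$ be the closed interval with endpoints $w$ and $T(w)$. By Lemma 7(a), $\kappa\,\partial_w\ell_w(z)$ is nonpositive if $z\in\mathcal X_w$. It is nonnegative if $z$ lies outside the interior of $\mathcal X_w$.

Move $w$ at unit speed from $v_0$ to $v_*$, that is, in direction $\sigma$. The intervals $\mathcal X_w$ shrink, and $\kappa\sigma\ell_w(z)$ changes at rate $\kappa\,\partial_w\ell_w(z)$. Therefore $w$ minimizes $\kappa\sigma\ell_w(z)$ whenever $z$ is an endpoint of $\mathcal X_w$. Likewise, $v_*$ minimizes it whenever $z\in\mathcal X_{v_*}$. These are the three claims. ∎

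**Lemma 10.** *Every random variable $X$ with values in $\mathcal X$ satisfies*
$$\kappa\sigma\,\big[F(\mathrm{OCE}(X))-\mathbb EF(X)\big]\ge0.$$
*Consequently, every policy whose return lies in $\mathcal X$ satisfies*
$$\kappa\sigma\,\big[F(J_D)-\mathbb EF(R)\big]\ge0.\tag{5}$$

*Proof.* Let $y=\mathrm{OCE}(X)\in\mathcal X$, and let $b\in\mathcal X$ be a maximizer in (1). Then
$$\mathbb Eu(X-b)=y-b,\qquad \mathbb Eu(X-y)\le0.$$
Choose $w\in I$ with $F(y)=\ell_w(y)$ and $\sigma(y-w)\ge0$. If $y\in I$, Lemma 9 allows $w=y$. If $y\notin I$, any $w$ attaining the envelope will do.

*Case 1: $\sigma=\kappa$.* Lemma 7(b), with $s=0$, $t=y-w$ and $x=X-y$, gives
$$u(X-w)\le u(y-w)+u'(y-w)\,u(X-y).$$
Taking expectations yields $\mathbb EF(X)\le\mathbb E\ell_w(X)\le\ell_w(y)=F(y)$.

*Case 2: $\sigma=-\kappa$ and $\sigma(w-b)\ge0$.* Here $b\in I$, and $w$ lies between $b$ and $y$. Concavity of $f$ gives
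$$f(b)+f'(b)(w-b)\ge f(w),\qquad (f'(b)-f'(w))(y-w)\ge0.$$
Together with $u(t)\le t$, these imply
$$\mathbb EF(X)\ge\mathbb E\ell_b(X)=f(b)+f'(b)(y-b)\ge f(w)+f'(w)(y-w)\ge\ell_w(y)=F(y).$$

*Case 3: $\sigma=-\kappa$ and $\sigma(w-b)<0$.* Now $\kappa(w-b)>0$. Apply Lemma 7(b) with $s=y-w$, $t=y-b$ and $x=X-y$, and take expectations:
$$u'(y-b)\big[\mathbb Eu(X-w)-u(y-w)\big]\ge u'(y-w)\big[(y-b)-u(y-b)\big]\ge0.$$
Moreover $u'(y-b)>0$. Otherwise $u$ would attain its maximum at $y-b\ne0$, giving the contradiction $y-b=\mathbb Eu(X-b)\le u(y-b)<y-b$. Hence $\mathbb Eu(X-w)\ge u(y-w)$, and $\mathbb EF(X)\ge\mathbb E\ell_w(X)\ge F(y)$.

Finally, all the $Y_h$ in (2) lie in $\mathcal X$ almost surely. Apply the one-step inequality conditionally at each step and take expectations to obtain (5). ∎

### A.2 Proof of Theorem 3

The case $n=1$ is immediate, so let $n\ge2$. Fix $\sigma$ and run Algorithm 1. Let $T_k$ be the target $x_j$ in iteration $k$, let $\tau_k\ge0$ be its duration, and let $v_*=G_\sigma(\nu)$.

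The value $v$ moves continuously from $x_1$ to $v_*$ in direction $\sigma$. It never reaches the current target, because $u$ is Lipschitz and $u(0)=0$. Hence
$$\sigma v_*<\sigma T_{n-1}\le\dots\le\sigma T_1.$$
We regard the pool as a measure $\omega$ of total mass $m$. It starts as $p_1\delta_{x_1}$ and receives mass at $T_k$ at rate $m$. It also receives the remaining mass of each atom that $v$ reaches. At the end, $\omega=\nu$.

**Part 1.** Let $\mathcal X$ be the convex hull of the support of $\nu$. Let $T(w)$ be the target in use when $v=w$, with either choice at a junction. These data satisfy Definition 8.

We claim that $\int F\,d\omega=mf(v)$ throughout the run. It holds initially, because $F=f$ on $I$. For the same reason, it is preserved when an atom located at $v$ joins the pool. During the flow, Lemma 9 gives
$$\frac d{dt}\big[mf(v)\big]=m\big[f(v)+f'(v)u(T_k-v)\big]=mF(T_k)=\frac d{dt}\int F\,d\omega.$$
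This proves the claim. At the end of the run it gives $\int F\,d\nu=f(v_*)=0$.

If $R$ has law $\nu$, then (5) and the definition of $F$ give
$$0\le\kappa\sigma F(J_D)\le\kappa\sigma\,\ell_{v_*}(J_D)=\kappa\sigma\,u(J_D-v_*).$$
Since $u(t)$ has the sign of $t$, we obtain $\kappa\sigma(J_D-G_\sigma(\nu))\ge0$. The two choices of $\sigma$ give the two bounds.

**Part 2.** Let the *operation* $(\theta,z)$ map a law $\mu$ to $(1-\theta)\mu+\theta\delta_z$. Replace the flow in iteration $k$ by $N$ copies of $(1-e^{-\tau_k/N},T_k)$. Replace the absorption of an atom $x_i$ by $(q_i/(m+q_i),x_i)$. Starting from $\delta_{x_1}$, these operations reproduce the normalized pool exactly, so they end at $\nu$.

Build an MDP with one waiting state, where it starts, and one absorbing state for each atom. It performs the operations in reverse order: $(\theta,z)$ moves the waiting state to state $z$ with probability $\theta$. One further step moves the waiting state to state $x_1$. In each of the last $\lceil D\rceil$ steps, state $z$ pays $z/\lceil D\rceil$. All other rewards are zero. The return law is $\nu$. By adding idle steps, we may use any horizon
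$$H\ge(n-1)(N+1)+1+\lceil D\rceil .$$

The dynamic value is obtained from $x_1$ by applying, in the original order, the maps
$$\Psi_{\theta,z}(v)=\mathrm{OCE}\big((1-\theta)\delta_v+\theta\delta_z\big).$$
These maps are 1-Lipschitz, by monotonicity and translation equivariance.

Let $L$ be the Lipschitz constant of $u$ on $[-D,D]$, and put $x=z-v$. With $b$ ranging between $0$ and $x$,
$$\Psi_{\theta,z}(v)-v-\theta u(x)=\max_b\big\{b+u(-b)+\theta[u(x-b)-u(x)-u(-b)]\big\}.$$
Taking $b=0$ shows that this is nonnegative. It is at most $\max_b\{-\lambda b^2+2\theta L|b|\}\le\theta^2L^2/\lambda$.

Over a time $\Delta=\tau_k/N$, the exact flow moves $v$ by $\Delta u(x)+O(\Delta^2)$, and $\theta=\Delta+O(\Delta^2)$. So each flow operation adds an error of $O(N^{-2})$. An absorption adds none, because $\Psi_{\theta,z}(z)=z$. Since the maps are 1-Lipschitz, the total error is $O(1/N)$. Choosing the largest admissible $N$ proves part 2.

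**Part 3.** By part 2, there are two chains with the same horizon and return law $\nu$ whose values lie on either side of the desired number. Add an initial step that enters the first with probability $\theta$ and the second otherwise. The return law remains $\nu$, and the dynamic value is continuous in $\theta\in[0,1]$. The intermediate value theorem finishes the proof. ∎

### A.3 Proof of Proposition 4

Suppose first that some finitely supported $X\ge0$ has a value $y=\mathrm{OCE}(X)$ that is not a maximizer in (1). Let $b^*\ge0$ be a maximizer. Consider a chain that tosses a fair coin, and then either pays a constant $x$ or draws and pays $X$. Its dynamic value is the OCE of the fair lottery on $\{x,y\}$. Its static value is
$$\max_b\Big\{\tfrac12[b+u(x-b)]+\tfrac12[b+\mathbb Eu(X-b)]\Big\}.$$

For $x=y$, both brackets are at most $y$. The first equals $y$ only at $b=y$, where the second is smaller. Thus $J_S<y=J_D$.

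For $x=b^*$, the static value is $(b^*+y)/2$. The dynamic value is smaller, because $u(t)<t$ for $t\ne0$ puts the OCE of a nonconstant lottery strictly below its mean.

It remains to treat the case where $y$ is a maximizer for every finitely supported $X\ge0$, and hence, by translation, for every finitely supported $X$. Then $\mathbb Eu(X-y)=0$ always. That this forces the entropic form is known in substance (Embrechts et al., 2021); here is a direct argument.

If $u$ vanished on $[0,\infty)$, this identity would force $y=\min X$. But a $\{0,1\}$-valued $X$ with small mass $p$ at zero has $y\ge1+pu(-1)>0$. By concavity, therefore, $u>0$ on $(0,\infty)$.

Take differentiability points $s<0<t$ of $u$, and let $X$ be supported on $\{s,t\}$ with $\mathbb Eu(X)=0$. Then $y\ge0$, and $y>0$ would give $\mathbb Eu(X-y)<0$. So $y=0$ is a maximizer, and $\mathbb Eu'(X)=1$. The two equations imply
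$$\frac{1-u'(s)}{u(s)}=\frac{1-u'(t)}{u(t)}.$$
Thus $u'=1-\gamma u$ almost everywhere for a constant $\gamma$, which is positive because $u(t)<t$. Since $u$ is locally Lipschitz, $u(t)=(1-e^{-\gamma t})/\gamma$. ∎

## Appendix B. Proofs for Section 4

In B.1 and B.2 we measure returns in units of $1/(2c)$, so that $c=1/2$. Then
$$u(t)=\tfrac12-\tfrac12(1-t)_+^2,\qquad \bar A(t)=\frac{2}{2-\min\{t,1\}},\qquad \psi(x)=\tfrac12\log(1+2x).$$

### B.1 Lemma for Theorem 5

**Lemma 11.** *Let $\nu=p\delta_0+(1-p)\delta_D$, where $0<p<1$ and $D\ge1/p$. Then*
$$J_S=\frac{1-p}{2p},\qquad G_{+1}(\nu)=\frac12\log\frac1p,\qquad \frac{G_{-1}(\nu)}{2+G_{-1}(\nu)}=(1-p)\frac D{2+D}.$$

*Proof.* The concave objective in (1) is stationary at $b=1/p-1$. Substituting this value gives $J_S$.

For $\sigma=+1$, the flow starts at $0$ and runs for time $\log(1/p)$. Its speed is $1/2$ throughout, because $D-\frac12\log(1/p)\ge1$.

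For $\sigma=-1$, the flow starts at $D$ and runs for time $\log(1/(1-p))$. It satisfies $\dot v=-v(2+v)/2$, so $v/(2+v)$ decays as $e^{-t}$. ∎

### B.2 Proof of Theorem 5

Write $s=J_S$ and $d=J_D$, and let $R\in[0,D]$.

**The lower bound in (3).** Let $b\ge0$ be a maximizer for $\mathrm{OCE}(R)$, and put $k=1+b$. Enlarge $D$ if necessary so that $D\ge1+\log k$. Use Definition 8 with $\sigma=+1$, $\mathcal X=[0,D]$, $v_*=\log k$ and $T\equiv D$. By Lemma 9,
$$F(z)=\begin{cases}\frac12(1-k^2e^{-2z}),&0\le z\le\log k,\\ u(z-\log k),&\log k\le z\le D.\end{cases}$$

We claim that $u(z-b)\le F(z)$ on $[0,D]$. For $z\ge\log k$, this follows from $\log k\le b$. For $z\le\log k$, it is equivalent to $ke^{-z}\le k-z$. That inequality holds at $z=0$ and at $z=\log k$, and hence in between by convexity.

By (5), $s=b+\mathbb Eu(R-b)\le b+F(d)$. If $d\le\log k$, this gives
$$1+2s\le2k-k^2e^{-2d}\le e^{2d}.$$
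If $d=\log k+t$ with $t>0$, it gives
$$1+2s\le2k-1+2t\le k^2(1+2t)\le e^{2d}.$$
In both cases $d\ge\psi(s)$.

**The upper bound in (3).** Both this bound and (4) are trivial if $d=0$, so let $d>0$. Use Definition 8 with $\sigma=-1$, $\mathcal X=[0,D]$, $v_*=d$ and $T\equiv0$. Then $f'(w)=(2+d)^2/(2+w)^2$, and
$$F(z)=\begin{cases}u(z-d),&0\le z\le d,\\[2pt] \dfrac{(2+d)(z-d)}{2+z},&d\le z\le D.\end{cases}$$
By (5), $\mathbb EF(R)\ge F(d)=0$. We check that $F(z)\le d+4u(z-d/2)$ on $[0,D]$.

- For $z\le d/2$, the right side exceeds the left by $3z+\frac12[(d-z)^2-(d-2z)^2]\ge0$.
- For $d/2\le z\le d$, the left side is nonpositive and the right side is nonnegative.
- For $z\ge d$, the left side is at most $\min\{z,2+d\}$. The right side is at least $\min\{2z,2+d\}$, since $4u(t)\ge\min\{2t,2\}$ for $t\ge0$.

Therefore $s\ge d/2+\mathbb Eu(R-d/2)\ge d/4$.

**The bound (4).** Keep the last certificate, and put $Z=-u(\min\{R-d,0\})\ge0$. The inequalities $\mathbb EF(R)\ge0$ and $R\ge0$ give, respectively,
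$$\mathbb EZ\le\frac{(2+d)(D-d)}{2+D}\,\mathbb P(R>d),\qquad \mathbb EZ\le\frac{d(2+d)}2\,\mathbb P(R\le d).$$
If $d<D$, divide each inequality by its coefficient and add. This gives $\mathbb EZ\le d(D-d)/D$. If $d=D$, the first inequality gives the same conclusion. Hence
$$s\ge d+\mathbb Eu(R-d)\ge d-\mathbb EZ\ge d^2/D,$$
and $d-s\le d(1-d/D)\le D/4$.

**Sharpness.** Given $x>0$, take $p=1/(1+2x)$ in Lemma 11. Then $J_S=x$ and $G_{+1}=\psi(x)$, while $G_{-1}\to2(1-p)/p=4x$ as $D\to\infty$. By Theorem 3(3), every $y\in(\psi(x),4x)$ is attained.

For $D\ge4$, take $p=2/(4+D)$. Lemma 11 gives $J_S=D/4+1/2$ and $G_{-1}=D/2$. By Theorem 3(2), the gap $J_D-J_S$ can approach $D/4-1/2$. Restoring the units gives the stated bound. ∎

### B.3 Proof of Corollary 6

Maximizing (3) over policies gives $\psi(J_S^*)\le J_D^*\le4J_S^*$. Hence
$$4J_S(\pi)\ge J_D(\pi)\ge\psi(J_S^*)-\mathrm{SubOpt}_D(\pi).$$
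Since $\psi$ is increasing and 1-Lipschitz on $[0,\infty)$,
$$J_D(\pi)\ge\psi(J_S(\pi))\ge\psi(J_S^*)-\mathrm{SubOpt}_S(\pi)\ge\psi(J_D^*/4)-\mathrm{SubOpt}_S(\pi).$$

For sharpness, let the first action choose between two chains, padded to a common horizon. By Theorem 5, their pairs $(J_S,J_D)$ can be placed within $\varepsilon$, in each coordinate, of
$$\big(x,\ \psi(x)\big)\quad\text{and}\quad\big(\tfrac14(\psi(x)+3\varepsilon),\ \psi(x)+3\varepsilon\big).$$
For small $\varepsilon$, only the first chain is static-optimal and only the second is dynamic-optimal. Letting $\varepsilon\to0$ proves the first sharpness claim. For the second, use the pairs $(x/4,\,x)$ and $(x/4+3\varepsilon,\,\psi(x/4+3\varepsilon))$ in the same way. ∎
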